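# An elementary proof of simultaneous inference with the Moore-Penrose pseudoinverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boot and Nibbering showed that debiasing the lasso with a rescaled Moore-Penrose pseudoinverse gives asymptotically normal estimates of all coefficients when the regressors are spherically symmetric, with or without a factor structure. This paper gives a short proof of their theorem. The only inequalities imported from probability are the chi-square and normal tail bounds. A single calculation, describing the pseudoinverse in one fixed direction, controls the approximation error, the variance, and the design condition needed by the lasso. The proof requires no moments of the factors or loadings, and it allows $o(\sqrt n)$ factors instead of a fixed number.

## 1 Introduction

When a regression has more variables $p$ than observations $n$, confidence intervals are commonly obtained by debiasing the lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). The correction needs an approximate inverse of the regressor matrix, which these authors obtain from $p$ optimization problems. Boot and Nibbering (2017), henceforth BN, show that under spherical symmetry one rescaled pseudoinverse suffices. Their estimator is a relative of the corrected ridge estimator of Bühlmann (2013).

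The estimator is simple, but its analysis has three separate parts. The off-diagonal entries of a random projection are bounded by a lemma of Fan and Lv (2008). The lasso error is bounded by a restricted eigenvalue theorem for subgaussian matrices, which must then be extended to factor models. The variance is bounded by a smallest singular value theorem, which needs a second such extension.

This paper replaces the three parts by one calculation. In any fixed direction, both the action and the size of the pseudoinverse are governed by chi-square variables. Applying this fact to finitely many directions shows that the pseudoinverse is a good approximate inverse, and a good approximate inverse already forces the lasso to be accurate. The factors are removed by orthogonal projection, so designs with and without factors are treated together.

We know of no proof of the theorem other than that of BN. The closest related argument is by Wang, Leng and Dunson (2015), who bound the entries of the same projection for correlated Gaussian designs, using distributions on the Stiefel manifold.

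The devices used below have known sources. The chi-square representation of a random projection is standard in proofs of the Johnson-Lindenstrauss lemma (Dasgupta and Gupta, 2003), as is the passage from lengths to inner products (Arriaga and Vempala, 2006). The variance calculation is the textbook derivation of the law of Hotelling's $T^2$ (Anderson, 2003). Certifying $l_1$ recovery by an approximate inverse, tested on sign vectors, follows Juditsky and Nemirovski (2011). Splitting off a low-dimensional part of the noise follows Dalalyan, Hebiri and Lederer (2017). The contribution here is to combine them so that the whole theorem rests on one elementary lemma.

Section 2 defines the estimator, Section 3 states the results and compares the proofs, and Section 4 concludes. The appendices contain complete proofs.

**Notation** We write $\|a\|_q$ for the $l_q$-norm of a vector and $\|A\|_{\max}$ for the largest absolute entry of a matrix. The vector $a_S$ agrees with $a$ on the index set $S$ and is zero elsewhere, and $e_j$ is the $j$-th coordinate vector. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The orthogonal group is $\mathcal O(p)$, and $\overset{(d)}{=}$ denotes equality in distribution. Limits are taken as $n\to\infty$.

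## 2 High-dimensional linear regression

The model is
$$y=X\beta+\varepsilon,$$
where $X$ is $n\times p$ and $p>n$. The support of $\beta$ is $S$, and $s_0=|S|$.

### 2.1 A debiased estimator

Let $\hat\beta^{\text{lasso}}$ be any minimizer of
$$\frac1n\|y-Xb\|_2^2+\lambda\|b\|_1. \tag{1}$$
For a $p\times n$ matrix $\hat M$ that depends only on $X$, set
$$\hat\beta=\hat My-(\hat MX-I_p)\hat\beta^{\text{lasso}}.$$
Substituting the model gives
$$\sqrt n(\hat\beta-\beta)=Z+\Delta,\qquad Z=\sqrt n\,\hat M\varepsilon,\qquad \Delta=\sqrt n\,(I_p-\hat MX)(\hat\beta^{\text{lasso}}-\beta). \tag{2}$$

### 2.2 The approximate inverse $\hat M$

BN rescale the rows of the pseudoinverse so that $\hat MX$ has unit diagonal. We write their matrix as
$$\hat M=\operatorname{diag}(G)^{-1}B,\qquad B=\frac pn X^\top(XX^\top)^{-1},\qquad G=BX. \tag{3}$$
The factor $p/n$ cancels in $\hat M$. It is included so that the symmetric matrix $G$ is close to $I_p$. The ridge version replaces $B$ and $G$ by
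$$B_\gamma=\frac pn X^\top(XX^\top+\gamma I_n)^{-1},\qquad G_\gamma=B_\gamma X. \tag{4}$$

### 2.3 Inference

Put $\Omega=\sigma^2n\hat M\hat M^\top$, where $\sigma^2$ is the error variance. Standard errors are computed from $\hat\Omega=\hat\sigma^2n\hat M\hat M^\top$.

BN take $\hat\sigma$ from the scaled lasso of Sun and Zhang (2012). After minimizing over the scale parameter, this estimator is
$$\hat\sigma=\frac{\|y-X\hat b\|_2}{\sqrt n},\qquad \hat b\in\arg\min_b\left[\frac{\|y-Xb\|_2}{\sqrt n}+\lambda_0\|b\|_1\right],\qquad \lambda_0=\sqrt{\frac{2\log p}{n}}. \tag{5}$$

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1.** $C_1\log p<n<C_2p$, with $C_1$ a sufficiently large constant and $C_2<1$ a constant. Moreover, $s_0=o(\sqrt n/\log p)$.

**Assumption 2.** $X=F\Lambda^\top+R$, where $F$ is $n\times k$, $\Lambda$ is $p\times k$, and $0\le k=o(\sqrt n)$. The matrix $R$ is independent of $(F,\Lambda)$. Its rows $r_i=(\Sigma^R)^{1/2}\tilde r_i$ are independent, and each $\tilde r_i$ has independent elements. The matrix $\Sigma^R=\mathrm E[r_ir_i^\top]$ has bounded diagonal, and its smallest eigenvalue is bounded away from zero.

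**Assumption 3.** For every fixed $T\in\mathcal O(p)$, we have $Tr_i\overset{(d)}{=}r_i$ and $XT\overset{(d)}{=}X$.

**Assumption 4.** $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$ fixed.

Assumptions 1 and 4 are those of BN, and $C_1=1600$ is enough. Assumption 2 contains their Assumption 2a ($k=0$) and their Assumption 2b ($k$ fixed). It drops their moment and independence conditions on $F$ and $\Lambda$.

Assumption 3 is their symmetry assumption in the form used in their Appendix A.1. The loadings are understood to be jointly spherical, $T\Lambda\overset{(d)}{=}\Lambda$, which together with spherical $r_i$ gives $XT\overset{(d)}{=}X$.

Symmetry implies $T\Sigma^RT^\top=\Sigma^R$ for all $T$. Hence
$$\Sigma^R=\tau^2I_p,$$
with $\tau$ bounded away from zero and infinity. In particular, the equicorrelated designs that BN also discuss fall outside the hypotheses of both their theorem and ours.

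### 3.2 Theorems

The first result contains Theorem 1 of BN. As in their proof, the lasso penalty is a sufficiently large constant multiple of $\sqrt{\log p/n}$.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\hat M$ be given by (3), and let $\lambda=A\sigma\tau\sqrt{\log p/n}$ with $12\le A=O(1)$. Then*
$$\sqrt n(\hat\beta-\beta)=Z+\Delta,\qquad Z\mid X\sim N(0,\Omega),\qquad \|\Delta\|_\infty=O_p\left(\frac{s_0\log p+k}{\sqrt n}\right)=o_p(1).$$
*Moreover, $\max_j\Omega_{jj}=O_p(1)$, and $\max_j\hat\Omega_{jj}=O_p(1)$ for $\hat\sigma$ in (5).*

See Appendix B.1 for the proof. BN display $\hat\sigma$ in the conditional law of $Z$. The exact law involves $\sigma$, as in their own variance calculation, so we keep $\Omega$ and $\hat\Omega$ apart and bound both.

Their ridge theorem follows from the same estimates.

**Theorem 2.** *Theorem 1 remains true for the ridge version (4) whenever $0\le\gamma=O(p\sqrt{\log p/n})$.*

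See Appendix B.2 for the proof. To obtain confidence intervals from Theorem 1, the variance must also stay away from zero.

**Theorem 3.** *In the setting of Theorem 1, $\min_j\Omega_{jj}\ge\sigma^2/(36\tau^2)$ with probability $1-O(p^{-1})$. For any consistent $\hat\sigma$, the coverage of $\hat\beta_j\pm z_{\alpha/2}(\hat\Omega_{jj}/n)^{1/2}$ tends to $1-\alpha$ uniformly in $j$, where $z_{\alpha/2}$ is the normal critical value. One consistent choice is $\hat\sigma=\|y-X\hat\beta^{\text{lasso}}\|_2/\sqrt n$.*

See Appendix B.3 for the proof. Theorems 2 and 3 are not used in proving Theorem 1.

### 3.3 Comparison of the proofs

Table 1 lists what each step of Theorem 1 requires.

**Table 1: Ingredients of the two proofs**

| Step | BN | This paper |
|---|---|---|
| Entries of $\hat MX$ | Johnson-Lindenstrauss lemma and Lemma 5 of Fan and Lv | Lemma A.2 at $e_j$ and $e_j\pm e_l$ |
| Design condition for the lasso | Restricted eigenvalue theorem and bounds on factor cross terms | Lemma A.2 at sign vectors |
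| Variance | Smallest singular value theorem and bounds on factor cross terms | Lemma A.2 at $e_j$ |
| Noise term of the lasso | Bounds on column norms, factors and loadings | One projection and a normal tail bound |

The last row also avoids a difficulty. Lemma A.3 of BN bounds $\|Xe_j\|_2^2/n$ by a constant with probability tending to one. With one standard normal factor and standard normal loadings, this quantity is $\Lambda_{j1}^2+\tau^2+o_p(1)$, so no such constant exists. The proof below never bounds a column norm of $X$.

## 4 Conclusion

Inference based on the pseudoinverse can be justified without restricted eigenvalue theory or bounds on extreme singular values. The matrix that removes the bias of the lasso also certifies its accuracy, and under spherical symmetry the required properties of that matrix follow from chi-square tails. The factors enter the final bound only through their number.

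## Appendix A Preliminary results

Assumptions 1–4 are in force and $n$ is large. The theorems concern only the joint law of $(X,\varepsilon)$, so we may take $\varepsilon$ independent of $(F,\Lambda,R)$. Let $H$ be the orthogonal projection onto the column space of $F$, with $H=0$ if $k=0$. Define
$$\delta=20\sqrt{\frac{\log p}{n}},\qquad d=p-k-n+1,\qquad K=\frac{6p}{\tau^2d}.$$
The assumptions give $\delta\le1/2$, $s_0\delta\le1/8$, $d\ge(1-C_2)p/2$ and $K=O(1)$.

We use the normal tail bound $P(|N(0,1)|>t)\le2e^{-t^2/2}$ and the chi-square tail bound (Wainwright, 2019, Example 2.11)
$$P\left(|\chi^2_m/m-1|>t\right)\le2e^{-mt^2/8},\qquad 0<t<1. \tag{A.1}$$

### A.1 Spherical distributions

The first lemma is Maxwell's classical characterization of the normal law, with its usual proof.

**Lemma A.1.** *The entries of $R$ are independent $N(0,\tau^2)$.*

*Proof.* They are independent because $r_i=\tau\tilde r_i$. By symmetry, the entries of $r_i$ have mean zero and a common characteristic function $\phi$, and $(r_{i1}+r_{i2})/\sqrt2\overset{(d)}{=}r_{i1}$. Hence $\phi(t)=\phi(t/\sqrt2)^2$. Iterating and using $\phi(t)=1-\tau^2t^2/2+o(t^2)$ gives $\phi(t)=\phi(2^{-m/2}t)^{2^m}\to e^{-\tau^2t^2/2}$ as $m\to\infty$. ∎

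### A.2 The pseudoinverse in one direction

**Lemma A.2.** *The matrix $XX^\top$ is almost surely invertible. For every fixed unit vector $u\in\mathbb R^p$ and $0<t\le1/2$,*
$$P\left(|u^\top Gu-1|>4t\right)\le4e^{-nt^2/8}, \tag{A.2}$$
$$P\left(n\|B^\top u\|_2^2>K\right)\le4e^{-n/32}+2e^{-d/32}. \tag{A.3}$$

*Proof.* Choose, as a function of $\Lambda$, a $p\times(p-k)$ matrix $Q$ with orthonormal columns and $\Lambda^\top Q=0$. By Lemma A.1, $Y=XQ=RQ$ has independent $N(0,\tau^2)$ entries. Thus $YY^\top$ is almost surely positive definite, and so is $XX^\top\succeq YY^\top$.

Replacing $X$ by $XT$ changes $u^\top Gu$ and $\|B^\top u\|_2$ in the same way as replacing $u$ by $Tu$. By Assumption 3, their laws therefore do not depend on $u$. We may thus take $u=g/\|g\|_2$, with $g\sim N(0,I_p)$ independent of everything else. Put
$$z=(XX^\top)^{-1/2}Xg,\qquad v=z/\|z\|_2.$$
Given $(F,\Lambda,R)$, the vector $z$ is $N(0,I_n)$, so it is independent of $(F,\Lambda,R)$. Substitution in (3) gives
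$$u^\top Gu=\frac{\|z\|_2^2/n}{\|g\|_2^2/p},\qquad n\|B^\top u\|_2^2=p\,(u^\top Gu)\,v^\top(XX^\top)^{-1}v. \tag{A.4}$$

By (A.1), outside an event of probability $4e^{-nt^2/8}$, both the numerator and the denominator of the ratio are within $t$ of one. The ratio is then within $2t/(1-t)\le4t$ of one. This proves (A.2).

Next, $v$ is independent of $Y$, and the law of $Y$ is invariant under left rotations. Hence
$$v^\top(XX^\top)^{-1}v\ \le\ v^\top(YY^\top)^{-1}v\ \overset{(d)}{=}\ [(YY^\top)^{-1}]_{11}\ \overset{(d)}{=}\ \frac1{\tau^2\chi^2_d}.$$
The last step holds because $1/[(YY^\top)^{-1}]_{11}$ is the squared distance, in $\mathbb R^{p-k}$, from the first row of $Y$ to the span of the other $n-1$ rows.

Now take $t=1/2$ in (A.1) and (A.2). Outside an event of probability $4e^{-n/32}+2e^{-d/32}$, we have $u^\top Gu\le3$ and $v^\top(XX^\top)^{-1}v\le2/(\tau^2d)$. Inserting these bounds in (A.4) proves (A.3). ∎

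## Appendix B Proofs of the main theory

### B.1 Proof of Theorem 1

The proof uses two lemmas, proved in Appendix C. The first follows from Lemma A.2 by a union bound.

**Lemma B.1.** *With probability $1-O(p^{-1})$,*
$$\|G-I_p\|_{\max}\le\delta,\qquad \max_j\,n\|B^\top e_j\|_2^2\le K, \tag{B.1}$$
*and*
$$\|h_S\|_1\le\sqrt{Ks_0/n}\,\|Xh\|_2+\tfrac18\|h\|_1\quad\text{for all }h\in\mathbb R^p. \tag{B.2}$$

The second turns (B.2) into a bound for the lasso.

**Lemma B.2.** *Let $h=\hat\beta^{\text{lasso}}-\beta$, with $\lambda$ as in Theorem 1, and let $\rho=\|H\varepsilon\|_2/\sqrt n+\lambda\sqrt{Ks_0}$. With probability $1-O(p^{-1})$,*
$$\lambda\|h\|_1\le4\rho^2,\qquad \|Xh\|_2/\sqrt n\le2\rho.$$

The conditional law of $Z$ follows from (2) and Assumption 4. For the other claims, work on the events of the two lemmas. By (B.1), $G_{jj}\ge1/2$. Since $\hat MX$ has entries $G_{jl}/G_{jj}$,
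$$\|\hat MX-I_p\|_{\max}\le2\delta,\qquad \Omega_{jj}=\frac{\sigma^2n\|B^\top e_j\|_2^2}{G_{jj}^2}\le4\sigma^2K.$$
Since $H$ has rank at most $k$, we have $\mathrm E\rho^2\le2\sigma^2k/n+2Ks_0\lambda^2$. As $\delta/\lambda=O(1)$,
$$\|\Delta\|_\infty\le2\delta\sqrt n\,\|\hat\beta^{\text{lasso}}-\beta\|_1\le\frac{8\delta}{\lambda}\sqrt n\,\rho^2=O_p\left(\frac{s_0\log p+k}{\sqrt n}\right).$$

For $\hat\Omega$, it remains to show that $\hat\sigma=O_p(1)$. The triangle inequality on $S$ gives, for every $h$,
$$\|\beta\|_1-\|\beta+h\|_1\le2\|h_S\|_1-\|h\|_1. \tag{B.3}$$
Write $\sigma_\varepsilon=\|\varepsilon\|_2/\sqrt n$. Comparing the objective in (5) at $\hat b$ and $\beta$, and applying (B.3) and (B.2), gives
$$\hat\sigma-\sigma_\varepsilon\le2\lambda_0\sqrt{Ks_0/n}\,\|X(\hat b-\beta)\|_2\le2\lambda_0\sqrt{Ks_0}\,(\hat\sigma+\sigma_\varepsilon).$$
Since $\lambda_0\sqrt{Ks_0}\to0$, we obtain $\hat\sigma\le(1+o(1))\sigma_\varepsilon=O_p(1)$. ∎

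### B.2 Proof of Theorem 2

Suppose (B.1) holds. Applying $0\le x^{-1}-(x+\gamma)^{-1}\le\gamma x^{-2}$ to the eigenvalues of $XX^\top$ gives
$$0\preceq G-G_\gamma\preceq\frac\gamma p\,nBB^\top.$$
The entries of a positive semidefinite matrix are bounded in absolute value by its largest diagonal entry. Hence $\|G_\gamma-I_p\|_{\max}\le\delta+K\gamma/p=O(\delta)$.

Apply Cauchy-Schwarz to the vectors $(XX^\top+\gamma I_n)^{-1/2}Xe_j$ and $(XX^\top+\gamma I_n)^{1/2}(XX^\top)^{-1}Xe_j$. This gives
$$G_{jj}^2\le(G_\gamma)_{jj}\,(G_{jj}+K\gamma/p),$$
so $(G_\gamma)_{jj}$ is bounded away from zero, uniformly in $j$. Also, $B_\gamma B_\gamma^\top\preceq BB^\top$. Thus $\|\hat MX-I_p\|_{\max}=O(\delta)$ and $\max_j\Omega_{jj}=O(1)$, and the rest of Appendix B.1 applies with other constants. ∎

### B.3 Proof of Theorem 3

Use the notation of (A.4), and put $\bar z=(I_n-H)z$. Then $\bar z^\top z=\|\bar z\|_2^2$ and $X^\top\bar z=R^\top\bar z$. By Cauchy-Schwarz,
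$$n\|B^\top u\|_2^2=\frac{p^2}{n}\,\frac{z^\top(XX^\top)^{-1}z}{\|g\|_2^2}\ \ge\ \frac{\|\bar z\|_2^2}{n}\cdot\frac{p}{\|g\|_2^2}\cdot\frac{p\|\bar z\|_2^2}{\|R^\top\bar z\|_2^2}.$$
Given $F$, the variable $\|\bar z\|_2^2$ is chi-square with at least $n-k\ge n/2$ degrees of freedom. Given $\bar z$, the ratio $\|R^\top\bar z\|_2^2/\|\bar z\|_2^2$ is $\tau^2\chi^2_p$. By (A.1), with probability $1-O(e^{-n/64})$, the three factors are at least $1/4$, $1/2$ and $1/(2\tau^2)$.

The resulting bound $n\|B^\top u\|_2^2\ge1/(16\tau^2)$ holds with the same probability for each $u=e_j$. A union bound and $G_{jj}\le3/2$ give the lower bound on $\Omega_{jj}$.

It follows that $\max_j|\Delta_j|/\sqrt{\Omega_{jj}}=o_p(1)$. Each $Z_j/\sqrt{\Omega_{jj}}$ is exactly standard normal, and $\hat\Omega_{jj}/\Omega_{jj}=\hat\sigma^2/\sigma^2$ does not depend on $j$. This proves the coverage claim. Finally, by Lemma B.2, $\|y-X\hat\beta^{\text{lasso}}\|_2/\sqrt n$ differs from $\sigma_\varepsilon=\sigma+o_p(1)$ by at most $2\rho=o_p(1)$, with probability tending to one. ∎

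## Appendix C Proofs of the lemmas

### C.1 Proof of Lemma B.1

Apply (A.2) with $t=\delta/4$ to the $p^2$ unit vectors $e_j$ and $u_\pm=(e_j\pm e_l)/\sqrt2$, $j<l$. Except with probability $4p^2p^{-25/8}\le4/p$, all the quadratic forms $u^\top Gu$ are within $\delta$ of one. Since
$$G_{jl}=\tfrac12\left(u_+^\top Gu_+-u_-^\top Gu_-\right),$$
we obtain $\|G-I_p\|_{\max}\le\delta$.

Next apply (A.3), after normalization, to the vectors $e_j$ and to the $2^{s_0}$ vectors with entries $\pm1$ on $S$ and zero elsewhere. All of them satisfy $n\|B^\top u\|_2^2\le K\|u\|_2^2$, except with probability
$$(p+2^{s_0})\left(4e^{-n/32}+2e^{-d/32}\right)=O(p^{-1}).$$
Here we used $n\ge1600\log p$, $d\ge(1-C_2)p/2$ and $s_0=o(n)$. This completes (B.1).

Given $h$, choose one of these sign vectors $u$ with $u^\top h=\|h_S\|_1$. Since $G=BX$,
$$\|h_S\|_1=(B^\top u)^\top Xh+u^\top(I_p-G)h\le\sqrt{Ks_0/n}\,\|Xh\|_2+s_0\delta\|h\|_1.$$
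As $s_0\delta\le1/8$, this proves (B.2). ∎

### C.2 Proof of Lemma B.2

Let $\xi=R^\top(I_n-H)\varepsilon$. Given $(F,\varepsilon)$, its entries are centered normal with variance at most $\tau^2\|\varepsilon\|_2^2$. By (A.1), $\|\varepsilon\|_2^2\le\frac32n\sigma^2$ except with probability $2e^{-n/32}$. Since $n\lambda/4\ge3\sigma\tau\sqrt{n\log p}$,
$$P\left(\|\xi\|_\infty>n\lambda/4\right)\le2e^{-n/32}+2p\,e^{-3\log p}=O(p^{-1}).$$

Suppose now that $\|\xi\|_\infty\le n\lambda/4$ and that (B.2) holds. Write $a=\|Xh\|_2/\sqrt n$. Comparing (1) at $\beta+h$ and $\beta$, and using (B.3), gives the usual basic inequality
$$a^2+\lambda\|h\|_1\le\frac2n\varepsilon^\top Xh+2\lambda\|h_S\|_1. \tag{C.1}$$
Because $(I_n-H)X=(I_n-H)R$, the first term on the right satisfies
$$\frac2n\varepsilon^\top Xh=\frac2n(H\varepsilon)^\top Xh+\frac2n\xi^\top h\le2a\frac{\|H\varepsilon\|_2}{\sqrt n}+\frac\lambda2\|h\|_1.$$
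By (B.2), the second term is at most $2a\lambda\sqrt{Ks_0}+\frac\lambda4\|h\|_1$. Inserting both bounds in (C.1) leaves
$$0\le\frac\lambda4\|h\|_1\le2\rho a-a^2\le\rho^2.$$
Hence $\lambda\|h\|_1\le4\rho^2$ and $a\le2\rho$. ∎
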